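# Harmonic Guidance without Gradients: Four Queries per Nat and the Quadratic Price of Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Derivative-free diffusion guidance replaces value gradients by value queries. We determine how many queries this takes when gradient guidance spends at most $D/n$ nats at each of $n$ steps. A Brownian example shows that samplers which select among Gaussian candidates, including bootstrap SMC and Stein Guidance, need at least order $e^{D/n}$ candidates. We introduce Harmonic Guidance, which queries a centered pool and draws its noise from the whole sphere of unit-variance combinations of that pool. It uses one parallel round per step. Once the total budget exceeds $4D$ by a fixed factor, it reproduces the path law of gradient guidance in any dimension, with total variation error exponentially small in the pool size. The constant $4$ is optimal among all adaptive algorithms. The sampler also has exact path weights, and $O(n+D^2)$ queries per path make whole-path Metropolis–Hastings correction comparable to correction with exact gradients. We prove that $\Omega(D^2)$ queries are necessary for correction, even when the local Bellman error is $O(1/n)$.

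## 1 Introduction

A diffusion model generates a sample through a sequence of Gaussian steps. Inference-time scaling steers these steps toward a positive reward $\phi$ without retraining. If $P$ is the law of the unguided path, the target is

$$\Pi=Z_\phi^{-1}\phi(X_n)\,P,\qquad Z_\phi=\mathbb E_P\,\phi(X_n)<\infty. \tag{1}$$

The standard approach shifts each step along the gradient of an approximate log-value function (Dhariwal and Nichol, 2021; Chung et al., 2023). Importance weights then correct the errors in the values (Wu et al., 2023; Wang et al., 2026). The strength of the steering is its KL cost relative to $P$, which we call the *guidance energy*. Gradients can be expensive or unavailable, so many methods instead evaluate several candidate steps and keep one (Li et al., 2024).

Zhu, Wang, Chen and Lu (2026), henceforth ZWCL, explain why this can work. Their Stein Guidance selects from a centered pool of $K$ Gaussian candidates and recovers the gradient drift in expectation, to first order in the step size. With whole-path Metropolis–Hastings (MH), its error bound does not deteriorate with the guidance depth $n$.

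That result leaves the cost of giving up gradients undetermined. The first-order approximation needs every step to be weakly guided, and the proved constant is exponential in the dimension. The accompanying lower bound concerns one resampling scheme. We therefore ask:

> *How many value queries replace the gradient, for guidance and for correction?*

We answer both parts with one algorithm and matching lower bounds. A centered pool consists of the vertices of a simplex inscribed in a sphere of Gaussian vectors, and its $K$ values determine the linearized log-value on that entire sphere. **Sampling the sphere with a suitable harmonic density reproduces the full law of a gradient step, up to an exponentially small error, at any step size.** The method needs no estimate of the gradient's direction or norm.

Let $D/n$ bound the energy of each step. For guidance there is a sharp threshold at $4D$ queries (Theorems 3 and 7). For correction, the pool adds an error of order $D/\sqrt{nK}$ to the path weight, with absolute constants (Theorem 5). The resulting cost of order $D^2$ is unavoidable (Theorem 7).

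Related approaches include particle methods under bounded one-step density ratios (Zhu and Lu, 2026; Golowich et al., 2026), reward-weighted combinations of noises (Yeh et al., 2024), and exact Gaussian tilting (Vence-Nogueira, 2026). Table 1 summarizes our bounds, and Appendix A gives the comparison and credits.

**Table 1.** Total value queries in high dimension. Conditions are in Sections 2 and 4.

| Task | Candidate selection | Harmonic Guidance | Every algorithm |
|---|---|---|---|
| Reproduce gradient guidance to error $\varepsilon\to0$ | $\Omega(e^{D/n})$ | $(4+\eta)D+O_\eta(n\log(n/\varepsilon))$ | at least $(4-o(1))D$ |
| Sample $\Pi$ to constant error, with bounded accumulated Bellman error | $\Omega(e^{D/n})$ | $O(n+D^2)$ | $\Omega(D^2)$ |

## 2 The Obstruction: Selection Is Exponential in Energy per Step

Consider Brownian motion in $\mathbb R^d$ with a log-linear reward:

$$X_0=0,\qquad X_{k+1}=X_k+n^{-1/2}Y_k,\qquad H_k(x)=\phi(x)=e^{\theta\cdot x}. \tag{2}$$

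Under $P$ the innovations $Y_k$ are independent standard Gaussians, and $H_k$ is the value function at step $k$. Gradient guidance samples $\Pi$ exactly at every depth. Its energy is $|\theta|^2/2$, and its endpoint law is $\mathcal N(\theta,I_d)$.

A *selection sampler with $N$ candidates* draws $N$ vectors, each with marginal law $\mathcal N(0,I_d)$, and uses one of them for every innovation of its output. The dependence among candidates and the selection rule are arbitrary. This class includes best-of-many sampling, value-based decoding, and SMC with base proposals. It also includes Stein Guidance with $m$ MH updates, for which $N=nK(m+1)$.

**Theorem 1 (Selection obstruction).** *In (2) with $|\theta|^2=2D$, the endpoint law $\nu$ of any selection sampler with $N$ candidates satisfies*

$$\|\nu-\mathcal N(\theta,I_d)\|_{\rm TV}\ge\tfrac12\bigl(1-Ne^{-D/n}\bigr).$$

The proof is in Appendix E. To avoid this cost, a sampler must be able to output a noise vector that it never drew as a candidate.

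## 3 Harmonic Guidance with Terminal Correction

We use the finite-grid model of ZWCL. Starting from a fixed $X_0=x_\star$, let

$$X_{k+1}=\mu_k+\sqrt h\,\sigma_k(X_k)Y_k,\qquad \mu_k=X_k+hb_k(X_k), \tag{3}$$

where $Y_k\sim\mathcal N(0,I_d)$ under $P$. We regard the innovations as part of the path, so our upper bounds also hold for $X_{0:n}$ and $X_n$. The values $H_0,\dots,H_n$ are positive and measurable, with $H_n=\phi$. A *value query* returns $H_k(x)$ at a chosen pair $(k,x)$.

At the current state, put

$$f_k(z)=\log H_{k+1}\bigl(\mu_k+\sqrt h\,\sigma_k(X_k)z\bigr),\qquad u_k=\nabla f_k(0).$$

*Gradient guidance* is the path law $Q^\nabla$ obtained by drawing $Y_k\sim\mathcal N(u_k,I_d)$. It adds the usual drift $\sigma_k\sigma_k^\top\nabla\log H_{k+1}(\mu_k)$, and

$$\mathrm{KL}(Q^\nabla\|P)=\mathbb E_{Q^\nabla}\,\tfrac12\sum_k|u_k|^2 .$$

### 3.1 Derivative-Free Guidance via Harmonic Functions

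Fix one step, drop the index $k$, and write $a=|u|$. Our task is to multiply the standard Gaussian density of $Y$ by $e^{u\cdot Y-a^2/2}$, knowing neither $u$ nor $a$.

#### 3.1.1 Warm up: Guidance via Three Queries

Let $\Xi$ have two independent standard Gaussian columns. If $f$ is affine, three queries reveal $g=\Xi^\top u\in\mathbb R^2$. For a uniform point $c$ on the unit circle, put

$$Y=\Xi c,\qquad t=c\cdot g=u\cdot Y,\qquad r=c^\perp\!\cdot g .$$

Then $Y$ is standard Gaussian, and $r\sim\mathcal N(0,a^2)$ is independent of $Y$.

Choosing $c$ with density proportional to $e^t$ would bias $Y$, because the normalizer depends on $g$. Use instead

$$e^t\cos r .$$

This function is harmonic in $g$, so its average over the circle is exactly one. Moreover, $\mathbb E\cos r=e^{-a^2/2}$. Its conditional mean given $Y$ is therefore exactly $e^{u\cdot Y-a^2/2}$. The only defect is that it can be negative when $|r|>\pi/2$, which is exponentially unlikely for small $a$.

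#### 3.1.2 Harmonic Guidance

For $K\ge3$, put $q=K-2$. Let $v_1,\dots,v_K$ be the vertices of a regular simplex on the unit sphere $\mathbb S^q\subset\mathbb R^{q+1}$. They satisfy $\sum_iv_i=0$ and $\sum_iv_iv_i^\top=\frac K{K-1}I$.

Draw a $d\times(q+1)$ standard Gaussian matrix $\Xi$. The vectors $\Xi v_i$ have the law of ZWCL's centered pool. Query them at a spacing $\tau>0$ and form

$$g=\frac{K-1}{K\tau}\sum_{i=1}^K f(\tau\,\Xi v_i)\,v_i . \tag{4}$$

For affine $f$ this equals $g^0:=\Xi^\top u$.

The cosine is replaced by its spherical average. With $\vartheta$ uniform on the unit sphere of $\mathbb R^q$ and $\beta=q/2$, define

$$\Omega(r)=\mathbb E\cos(r\vartheta_1)=\Gamma(\beta)(2/r)^{\beta-1}J_{\beta-1}(r),$$

where $J_\nu$ is the Bessel function. For $c\in\mathbb S^q$, write $t=c\cdot g$ and $r=|g-tc|$. Let $dc$ denote the uniform probability measure on $\mathbb S^q$.

**Lemma 2 (Harmonic identities).**

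*(i) For every $g\in\mathbb R^{q+1}$, $\int e^t\,\Omega(r)\,dc=1$.*

*(ii) Let $g=g^0$, and let $c$ be uniform and independent of $\Xi$. Then $Y=\Xi c$ is standard Gaussian, $t=u\cdot Y$, and $r\sim a\chi_q$ is independent of $Y$. Moreover,*

$$\mathbb E\bigl[e^t\,\Omega(r)\mid Y\bigr]=e^{u\cdot Y-a^2/2}.$$

The function $\Omega$ is positive on $[0,\beta]$ by Lemma 8. We replace its oscillating tail by a positive one:

$$\omega(r)=\begin{cases}\Omega(r),&r\le\beta,\\ \Omega(\beta)(\beta/r)^\beta,&r>\beta,\end{cases}
\qquad \rho_g(c)=\frac{e^t\,\omega(r)}{S(g)},\qquad S(g)=\int e^t\,\omega(r)\,dc. \tag{5}$$

The density $\rho_g$ depends on $c$ only through its angle with $g$. Sampling and normalizing it are therefore one-dimensional computations that need no further queries.

**Algorithm 1 (One complete harmonic proposal).** Set $X_0=x_\star$. For $k=0,\dots,n-1$:

1. Draw a fresh $\Xi_k$, make the $K$ queries in (4) in parallel, and compute $g_k$.
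2. Draw $c_k\sim\rho_{g_k}(c)\,dc$.
3. Advance (3) with $Y_k=\Xi_kc_k$.

Return the path and the weight $R=\phi(X_n)\big/\prod_k\rho_{g_k}(c_k)$.

### 3.2 Terminal Metropolis–Hastings Correction

Let $\widetilde P$ be the law of $(\Xi_k,c_k)_{k<n}$ when each $c_k$ is independent and uniform. Its path marginal is $P$. Algorithm 1 has law

$$\widetilde Q=\prod_k\rho_{g_k}(c_k)\,\widetilde P,$$

and we call its path marginal $Q$. Since $\rho_g>0$, we have $R\,\widetilde Q=\phi(X_n)\widetilde P$. Thus $W=R/Z_\phi$ has mean one, and $W\widetilde Q$ has path marginal $\Pi$. This holds for every spacing and requires no smoothness.

**Algorithm 2 (Outer MH, as in ZWCL).** Initialize with one run of Algorithm 1. Then, $m$ times, generate an independent run with weight $R'$ and move to it with probability $\min\{1,R'/R\}$. Return the retained path.

We write $\nu_m$ for the output law. The cost is $nK(m+1)$ queries, which can be made in $n$ parallel rounds.

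## 4 Sampling Error and Query Complexity

**Assumption A (Energy and curvature).** There are $D>0$ and $\Lambda<\infty$ such that, at every step and every reachable state:

- (A1) $|u_k|^2\le2D/n$.
- (A2) $f_k\in C^1$, and $|\nabla f_k(z)-u_k|\le|Az|$ for all $z$, for some matrix $A$ with $\|A\|_F\le\Lambda/n$.

The matrix may depend on the state and need not be known. ZWCL's regularity assumption implies Assumption A with constants independent of $n$. We do not require the values to be bounded.

**Guidance.** Define the increasing function

$$\Psi(\lambda)=\lambda-\lambda^{-1}-2\log\lambda=\int_1^\lambda(1-1/s)^2\,ds,$$

which is positive for $\lambda>1$.

**Theorem 3 (Four queries per nat).** *Under Assumption A, suppose $\lambda:=n(K-2)/(4D)>1$. Then, in every dimension,*

$$\|Q-Q^\nabla\|_{\rm TV}\le\frac{3n}{\lambda-1}\,e^{-(K-2)\Psi(\lambda)/4}+3\tau K\Lambda. \tag{6}$$

Shrinking $\tau$ removes the last term at no query cost. If $D/(n\log 2n)\to\infty$, the error tends to zero with $(4+o(1))D$ queries. At the opposite extreme, $K=3$ gives a first term of $\exp\{-n/(16D)+O(\log n)\}$ for fixed $D$.

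The energy need not be known, bounded, or evenly spread over the steps.

**Corollary 4 (Adaptive pools).** *Assume only (A2), and let $\eta,\varepsilon\in(0,1/2)$. There is a sampler with two rounds per step that can be coupled to gradient guidance as follows. With probability at least $1-\varepsilon$, the paths coincide and the number of queries is at most*

$$(4+\eta)\cdot\tfrac12\sum_k|u_k|^2+C_\eta\,n\log(n/\varepsilon).$$

**Correction.** Let $L=d\Pi/dQ^\nabla$ be the normalized weight that exact gradients would produce. For $p\ge1$, put

$$\mathcal E=\|(L-1)_+\|_{L^{2p+2}(Q^\nabla)},\qquad \mathcal V=\frac D{\sqrt{n(K-2)}} .$$

Thus $\mathcal E$ is the error of gradient guidance itself. It does not involve our algorithm.

**Theorem 5 (Sampling error with approximate values).** *There is an absolute constant $C$ with the following property. Under Assumption A, suppose $Cp\mathcal V\le1$ and $\tau K\Lambda(1+D/n)\le\mathcal V$. Then, for every integer $m\ge p$,*

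$$\|\nu_m-\Pi\|_{\rm TV}\le\Delta\left(\frac{4p\,\Delta(1+\Delta)^2}{m}\right)^{p},\qquad
\Delta=\underbrace{2\mathcal E}_{\text{gradient guidance error}}+\underbrace{Cp\,\mathcal V}_{\text{pool noise}}. \tag{7}$$

With exact gradients, the same argument gives (7) with $\Delta=\mathcal E$. The pool term is free of dimension, curvature and value range. It depends on depth and width only through the product $n(K-2)$.

**Bellman error.** Let $G_k=\mathbb E_P[H_{k+1}(X_{k+1})\mid X_k]$. The accumulated Bellman error is $B=\sum_{k<n}\log(G_k/H_k(X_k))$, and we write $\mathcal B=\sup B-\inf B$. Local Bellman errors of order $1/n$ give $\mathcal B=O(1)$.

**Proposition 6.** *Under Assumption A, put $\mathcal C=\Lambda\sqrt{n+2D}/n$. If $12p\,\mathcal C\le1$, then*

$$\mathcal E\le e^{\mathcal B}(1+14p\,\mathcal C)-1 .$$

In particular, suppose $\mathcal B\le1$ and $\mathcal C\le1/12$. A pool of size $O(1+D^2/n)$ and a constant number of MH updates then reach any fixed accuracy. The total is $O(n+D^2)$ queries.

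**Optimality.** The next theorem covers all randomized algorithms with a fixed query budget. They may know the dynamics, query anywhere and adaptively, and output any point.

**Theorem 7 (Query lower bounds).**

*(i) Fix $0<\lambda<1$. Let $D\to\infty$ and $d/D\to\infty$, with $n$ arbitrary. For any algorithms using at most $4\lambda D$ queries, the worst endpoint TV error $\varepsilon_D$ over the instances (2) with $|\theta|^2\le2D$ satisfies*

$$\liminf\varepsilon_D\ge\Phi(1)-\Phi(\sqrt\lambda)>0,$$

*where $\Phi$ is the standard normal distribution function.*

*(ii) Let $n\ge2$, $D\ge100$ and $d\ge D^2$. There is a family of instances satisfying Assumption A with $\Lambda=0$ and $\mathcal B\le1$, with local Bellman errors at most $1/(n-1)$ in absolute value, for which the following holds. Every algorithm using at most $10^{-4}D^2$ queries has endpoint TV error at least $1/20$ from $\Pi$ on some instance.*

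The instances in (i) have $\Pi=Q^\nabla$, so the constant $4$ in Theorem 3 is sharp. By (ii), the complexity of correction in the class above is $\Theta(D^2)$ for $2\le n\le D^2$. The required width therefore falls inversely with depth, and no algorithm makes it fall faster.

Both bounds come from the unknown energy. With $N$ queries it can be estimated only to accuracy $D\sqrt{2/N}$. One guided sample already reflects it to accuracy $\sqrt{D/2}$, which forces $N\ge4D$. Weighting two modes correctly can require constant accuracy, which forces $N\gtrsim D^2$.

## 5 Conclusion

A centered pool supports much more guidance than selecting one of its members can use. Harmonic sampling on its circumscribed sphere turns the same number of queries into a nearly exact gradient step with an exact correction weight. In high dimension, removing gradients costs four queries per nat for guidance and a quadratic number of queries for correction.

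## Reproducibility Statement

This work is theoretical and reports no experiments. The appendices prove all results and state the external facts they use.

---

**Reading the appendices.** Appendix A covers earlier work and limitations. Appendix B proves Lemma 2, Theorem 3 and Corollary 4. Appendices C and D prove Theorem 5 and Proposition 6. Appendix E proves the lower bounds.

## A Related Work and Scope

**Pools and correction.** The centered pool, the outer MH scheme and the generic MH inequality (14) are taken from ZWCL. So is the strategy of separating pool noise from an ideal path weight. Their Brownian example already displays a pool variance of order $D^2/(nK)$ on fine grids. Theorem 5 obtains this order on every grid with absolute constants, and Theorem 7 proves it necessary.

The two-candidate rule is closely related to the Barker proposal (Livingstone and Zanella, 2022). Theorem 1 is an elementary instance of the exponential-in-KL cost of importance sampling (Chatterjee and Diaconis, 2018).

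**Combining noises.** Yeh et al. (2024) steer diffusions by normalized, reward-weighted combinations of Gaussian candidates and analyze reward improvement. Pozza and Zanella (2026) use parallel directional derivatives in MCMC. Our contribution here is the law (5) for the coefficients, which gives the output a prescribed distribution and an exact weight.

**The Bessel factor.** Unbiased estimation of an exponential of an unknown Gaussian variance goes back to Finney (1941). Ceperley and Dewing (1999) use the same Bessel function in an approximate acceptance rule for noisy energies, and they note its range of positivity. We use the further fact that $e^t\Omega(r)$ is already normalized on a sphere. Approximating an exact signed kernel by a Markov kernel is also the strategy of Lou et al. (2024).

**Gaussian tilting.** Gopi et al. (2022) and Vence-Nogueira (2026) give dimension-free value-query samplers for weak Lipschitz tilts. Splitting a linearized step into weak pieces and applying these samplers would give guidance at a cost of order $n+D$, up to logarithms. What Theorem 3 adds is the optimal constant, in one round per step, together with correction weights.

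Vence-Nogueira also shows that tilting by a general $a$-Lipschitz log-weight costs $\Theta(ae^{a^2/8})$ queries. Some control on curvature is therefore necessary for sampling $\Pi$ on coarse grids. That paper uses a hidden direction of unknown norm, and the rotation argument of our Lemma 12, to bound the dependence on accuracy. Our lower bounds concern the dependence on energy.

**Scope.** All targets are finite-grid laws with a fixed start. We count exact value queries, and the spacing $\tau$ may be small, so numerical precision is a separate issue. The lower bounds need high dimension, since $d+1$ queries approximate a full gradient. Dimension can still enter $\mathcal E$ through $\Lambda$, as it does with exact gradients. If gradient guidance itself has poor weights, Theorem 5 does not repair them.

## B Harmonic Pools: Identities, Tails, and Guidance

### B.1 The harmonic identities

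*Proof of Lemma 2.* (i) Let $\vartheta$ be a uniform unit vector orthogonal to $c$. Then

$$e^t\,\Omega(r)=\mathbb E_\vartheta\, e^{(c+i\vartheta)\cdot g}.$$

This is harmonic in $g$, because $(c+i\vartheta)\cdot(c+i\vartheta)=0$. Its average over $c$ is harmonic and radial on $\mathbb R^{q+1}$. By the mean value property, that average equals its value at the origin, which is one.

(ii) Given $c$, the Gaussian arrays $\Xi c$ and $\Xi(I-cc^\top)$ are independent. The vector $g-tc=(I-cc^\top)\Xi^\top u$ has law $\mathcal N(0,a^2I)$ on $c^\perp$. This proves the distributional claims. Finally, $\chi_q\vartheta_1$ is standard normal, so $\mathbb E\,\Omega(a\chi_q)=e^{-a^2/2}$. ∎

### B.2 Bounds on the Bessel factor

**Lemma 8.** *We have $0<\omega\le1$, and $\log\omega$ is 1-Lipschitz. Moreover:*

*(a) $-\log\omega(r)\le r^2/q$ for all $r\ge0$.*

*(b) $-\log\omega(r)\le r^2/(2q)+r^4/q^3$ for $r\le\beta$.*

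*(c) Both $\omega(r)$ and $|\Omega(r)|$ are at most $\frac54\Gamma(\beta)(2/r)^{\beta-1}$ for $r\ge\beta$.*

*Proof.* Bessel's equation gives $\Omega''+\frac{q-1}r\Omega'+\Omega=0$, with $\Omega(0)=1$ and $\Omega'(0)=0$. Before the first zero of $\Omega$, the function $y=-\Omega'/\Omega$ therefore satisfies

$$y(r)=r^{1-q}\int_0^r s^{q-1}\bigl(1+y(s)^2\bigr)\,ds. \tag{8}$$

Hence $y\ge0$, and $y(r)\le2r/q$ as long as $y\le1$ on $[0,r]$. So $y$ cannot reach one before $r=\beta$. It follows that $\Omega(r)\ge e^{-r}$ on $[0,\beta]$, and $\Omega$ has no zero there.

Beyond $\beta$ we have $-(\log\omega)'=\beta/r$. Thus

$$0\le-(\log\omega)'\le\min\{1,2r/q\}\qquad\text{for all }r\ne\beta,$$

which proves the opening claims and (a). Substituting $y(s)\le2s/q$ into (8) gives $y(r)\le r/q+4r^3/q^3$ on $[0,\beta]$. Integration gives (b).

For (c), use $|J_\nu|\le1$ for $\nu\ge0$ (DLMF 10.14.1). When $q=1$, use $|J_{-1/2}(r)|\le\sqrt{2/(\pi r)}<5/4$ for $r\ge1/2$. These bound $\Omega$. The bound on $\omega$ follows from $\omega(r)\le\Omega(\beta)(\beta/r)^{\beta-1}$. ∎

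For fixed $c$, the map $g\mapsto t+\log\omega(r)$ is consequently $\sqrt2$-Lipschitz, and so is $\log S$. Therefore

$$|\log\rho_g(c)-\log\rho_{g'}(c)|\le3|g-g'|,\qquad \|\rho_g-\rho_{g'}\|_{\rm TV}\le3|g-g'|. \tag{9}$$

### B.3 The law of one step

**Lemma 9.** *Let $c\sim\rho_{g^0}$ given $\Xi$, and suppose $q\ge2\lambda a^2$ for some $\lambda>1$. Then*

$$\|\mathrm{Law}(\Xi c)-\mathcal N(u,I_d)\|_{\rm TV}\le\frac3{\lambda-1}e^{-q\Psi(\lambda)/4}.$$

*Proof.* The case $a=0$ is immediate. The bound decreases in $\lambda$, so we may take $\lambda=\beta/a^2$. Expectations in this proof use a uniform $c$ independent of $\Xi$, and $g=g^0$.

By Lemma 2(i),

$$\int|\rho_g-e^t\omega|\,dc=|1-S(g)|\le\int e^t|\omega-\Omega|\,dc .$$

Hence $\mathbb E|\rho_g-e^t\Omega|\le2\,\mathbb E\,e^t|\omega-\Omega|$.

By Lemma 2(ii), the two laws in the statement have densities $\mathbb E[\rho_g\mid Y]$ and $\mathbb E[e^t\Omega\mid Y]$ relative to the standard Gaussian. Their TV distance is thus at most

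$$\mathbb E\,e^t|\omega-\Omega|=e^{a^2/2}\,\mathbb E\,|\omega-\Omega|(a\chi_q).$$

The density of $a\chi_q$ is $r^{q-1}e^{-r^2/(2a^2)}\big/\bigl(a^q2^{\beta-1}\Gamma(\beta)\bigr)$. By Lemma 8(c), the last expression is at most

$$\tfrac52\,e^{a^2/2}a^{-q}\int_\beta^\infty r^\beta e^{-r^2/(2a^2)}\,dr .$$

The logarithm of the integrand is concave, with slope $1-\lambda$ at $r=\beta$. The integral is therefore at most $\beta^\beta e^{-\beta\lambda/2}/(\lambda-1)$. Collecting exponents gives

$$\frac{a^2}2+\beta\log\lambda-\frac{\beta\lambda}2=-\frac q4\Psi(\lambda).\qquad∎$$

### B.4 Finite differences

For a Gaussian vector $Y$ with identity covariance and $F\in C^1$ with $F(Y)$ integrable, we use two standard inequalities. They are the Poincaré inequality $\operatorname{Var}F(Y)\le\mathbb E|\nabla F(Y)|^2$ and the Maurey–Pisier inequality (Pisier, 1986)

$$\mathbb E\,e^{F(Y)-\mathbb EF(Y)}\le\mathbb E\,e^{\pi^2|\nabla F(Y)|^2/8}.$$

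Suppose $|\nabla F(z)|\le|Az|$, $Y\sim\mathcal N(w,I_d)$ and $|s|\,\|A\|_F\le1/3$. Then

$$\log\mathbb E\,e^{s(F(Y)-\mathbb EF(Y))}\le3s^2\|A\|_F^2\,(1+|w|^2). \tag{10}$$

To see this, apply Maurey–Pisier to $sF$ and diagonalize $A^\top A$. In each coordinate, use

$$\mathbb E\,e^{xY_j^2}=(1-2x)^{-1/2}e^{xw_j^2/(1-2x)}\le e^{2x(1+w_j^2)},\qquad 0\le x\le\tfrac14 .$$

**Lemma 10.** *Under (A2), let $\gamma=|g-g^0|$ and $\kappa=n/(3\tau K\Lambda)$. For standard Gaussian $\Xi$,*

$$\mathbb E\gamma\le\tau K\Lambda/n,\qquad \mathbb E\,e^{\kappa\gamma}\le3 .$$

*If $\Lambda=0$, then $\gamma=0$.*

*Proof.* Put $F(z)=f(\tau z)/\tau-u\cdot z$, so that $|\nabla F(z)|\le\tau|Az|$. Let $\bar F$ be its standard Gaussian mean. Since $\sum_iv_i=0$,

$$g-g^0=\frac{K-1}K\sum_i\bigl(F(\Xi v_i)-\bar F\bigr)v_i,\qquad\text{so}\qquad\gamma\le\sum_i|F(\Xi v_i)-\bar F| .$$

Each $\Xi v_i$ is standard Gaussian, so Poincaré's inequality gives the first claim. Convexity and (10), with $s=\pm K\kappa$ and matrix $\tau A$, give

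$$\mathbb E\,e^{\kappa\gamma}\le\mathbb E\,e^{K\kappa|F-\bar F|}\le2e^{1/3}<3.\qquad∎$$

### B.5 From one step to the path

*Proof of Theorem 3.* By (A1), $q\ge2\lambda|u_k|^2$ at every reachable state. Lemma 9 bounds the one-step error when $g^0$ is used. By (9) and Lemma 10, using $g$ adds at most $3\tau K\Lambda/n$. Couple the two paths until their first disagreement and sum over the $n$ steps. ∎

*Proof of Corollary 4.* Put $\zeta=\eta/20$. At each step, first query an independent pilot pool of size $K_0\ge6$. By chi-square concentration, $K_0=O_\eta(\log(n/\varepsilon))$ suffices for

$$\frac a{\sqrt{1+\zeta}}\le\frac{|g^0|}{\sqrt{K_0-1}}\le a\sqrt{1+\zeta}$$

to fail with probability at most $\varepsilon/(4n)$. Choose the pilot spacing so that $\tau K_0\Lambda\le\varepsilon/4$. Lemma 10 then gives $\Pr(\gamma>1)\le\varepsilon/(4n)$.

Outside these two failure events, the estimate $\hat a=\sqrt{1+\zeta}\,(|g|+1)/\sqrt{K_0-1}$ satisfies $a\le\hat a\le(1+\zeta)a+1$. Now take a harmonic step with a fresh pool, using

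$$q=\bigl\lceil2(1+\zeta)\hat a^2+C'_\eta\log(n/\varepsilon)\bigr\rceil,\qquad \tau K\Lambda\le\varepsilon/12 .$$

For large enough $C'_\eta$, Lemma 9 with $\lambda=1+\zeta$ contributes an error of at most $\varepsilon/(4n)$. Finite differences contribute at most the same amount.

On success, the step uses at most $2(1+\zeta)^4a^2+C_\eta\log(n/\varepsilon)$ queries, and $4(1+\zeta)^4\le4+\eta$. Couple the steps as before and sum. ∎

## C Complete-Path Weights and Moment Bounds

The law $\widetilde Q^\nabla=\prod_ke^{u_k\cdot Y_k-|u_k|^2/2}\,\widetilde P$ has path marginal $Q^\nabla$. The normalized weight factors as

$$W=LM,\qquad M=\frac{d\widetilde Q^\nabla}{d\widetilde Q}=\prod_kw_k,\qquad w_k=\frac{e^{u_k\cdot Y_k-|u_k|^2/2}}{\rho_{g_k}(c_k)}. \tag{11}$$

**Lemma 11 (Pool moments).** *There is an absolute constant $c_*>0$ with the following property. Under Assumption A, if $\tau K\Lambda(1+D/n)\le\mathcal V$ and $s_*:=c_*/\mathcal V\ge1$, then $\mathbb E_{\widetilde Q^\nabla}M^{s_*}\le2$.*

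*Proof.* Fix a step, and let $\mathbb E^\nabla$ denote conditional expectation under $\widetilde Q^\nabla$ given the past.

*Step 1: exact directional derivatives.* With $g=g^0$, the factor in (11) is

$$w^0=\frac{S(g)\,e^{-a^2/2}}{\omega(r)} .$$

By Lemma 2(ii), under $\mathbb E^\nabla$ we have $t=a^2+a\zeta$ and $r^2=a^2\chi_q^2$. Here $\zeta$ is standard normal and independent of $\chi_q^2$. Put

$$\delta=\frac{a^2}{\sqrt q},\qquad U=\frac{\chi_q^2-q}{\sqrt q},\qquad V=\frac{\chi_q^2}q=1+\frac U{\sqrt q},\qquad \xi=3+2\zeta^2+|U| .$$

Then $\mathbb EU=0$. The chi-square moment generating function shows that $\mathbb E\,e^{\xi/8}$ is bounded uniformly in $q$. We claim that, for $\delta\le1/8$,

$$\log w^0\le\tfrac12\delta U+\min\{7\delta\xi,\ 56\delta^2\xi^2\}. \tag{12}$$

First suppose $|g|\le q/2$. Then $\omega=\Omega$ on the whole sphere, so $S(g)=1$. Lemma 8(b) gives

$$\log w^0\le\frac{r^2}{2q}-\frac{a^2}2+\frac{r^4}{q^3}=\tfrac12\delta U+\delta^2V^2 .$$

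Clearly $\delta^2V^2\le\delta^2\xi^2$. Also $\delta V=r^2/q^{3/2}\le\sqrt q/4$, so

$$\delta^2V^2=\delta^2V+\frac{\delta^2VU}{\sqrt q}\le\delta^2V+\frac{\delta|U|}4\le\delta\xi .$$

Now suppose $|g|>q/2$. Since $S(g)\le e^{|g|}$, Lemma 8(a) gives

$$\log w^0\le|g|+r^2/q\le3|g|^2/q .$$

We also have

$$\frac{|g|^2}q=\frac{t^2+r^2}q\le2\delta^2+2\delta\zeta^2+a^2+\delta|U|\le a^2+\delta\xi,\qquad a^2\le\frac q8<\frac{|g|^2}{2q}.$$

Together these give $1/4<|g|^2/q\le2\delta\xi$. Hence $\log w^0-\frac12\delta U\le7\delta\xi\le56\delta^2\xi^2$, which proves (12).

The right side of (12) has mean $O(\delta^2)$ and absolute value at most $8\delta\xi$. Applying $e^x\le1+x+x^2e^{|x|}$ gives an absolute constant $C_1$ such that

$$\mathbb E^\nabla(w^0)^s\le e^{C_1s^2\delta^2}\qquad\text{for }s\ge1,\ s\delta\le1/128. \tag{13}$$

*Step 2: finite spacing.* By (9), $w\le w^0e^{3\gamma}$. Cauchy–Schwarz and Lemma 10 give

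$$\mathbb E^\nabla e^{\kappa\gamma/2}\le\bigl(\mathbb E\,e^{2u\cdot Y-a^2}\bigr)^{1/2}\bigl(\mathbb E\,e^{\kappa\gamma}\bigr)^{1/2}\le(3e^{a^2})^{1/2},$$

where $\mathbb E$ refers to the untilted step. If $12s\le\kappa$, Jensen's inequality yields $\mathbb E^\nabla e^{6s\gamma}\le(3e^{a^2})^{6s/\kappa}$. When $\Lambda=0$ this factor is absent.

Take $s=s_*$ and $c_*\le1/512$. Since $\delta\le2\mathcal V/\sqrt n$, we have $2s\delta\le1/128$. The spacing condition gives $12s\le\kappa$. Cauchy–Schwarz and (13) now give

$$\log\mathbb E^\nabla w^s\le2C_1s^2\delta^2+\frac{3s(\log3+a^2)}\kappa\le\frac{8C_1c_*^2+18c_*}n .$$

Choose $c_*$ small enough that the numerator is at most $\log2$, and iterate over the steps. ∎

## D Sampling Error Bounds for Outer Metropolis–Hastings

We use the following result of ZWCL (Appendix D.4). Consider independence MH started from its proposal, with positive normalized weight $W\in L^{p+1}$, where $p\ge1$. After $m\ge p$ updates, its TV error is at most

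$$\left(\frac{2p\,(1+\mathbb EW^2)}m\right)^{p}\,\mathbb E(W-1)_+^{p+1}, \tag{14}$$

with expectations under the proposal. We also use a consequence of Bernoulli's inequality:

$$(x-1)^\ell\le(\ell/s)^\ell x^s\qquad\text{for }x\ge1,\ s\ge\ell>0. \tag{15}$$

*Proof of Theorem 5.* Set $C=3/c_*$ and $\ell=p+1$. Then $s_*\ge2p\ge\ell$. By (11),

$$(W-1)_+\le(M-1)_++M(L-1)_+ .$$

For the first term, Lemma 11 gives $\mathbb E_{\widetilde Q}M^{s_*+1}\le2$. By (15),

$$\|(M-1)_+\|_{L^\ell(\widetilde Q)}\le2^{1/\ell}\,\ell/s_*\le Cp\,\mathcal V .$$

For the second term, change measure and apply Cauchy–Schwarz:

$$\mathbb E_{\widetilde Q}\,M^\ell(L-1)_+^\ell=\mathbb E_{\widetilde Q^\nabla}M^p(L-1)_+^\ell\le\bigl(\mathbb E_{\widetilde Q^\nabla}M^{2p}\bigr)^{1/2}\mathcal E^\ell\le\sqrt2\,\mathcal E^\ell .$$

Thus $\|(W-1)_+\|_\ell\le\Delta$, and $1+\mathbb EW^2\le2(1+\Delta)^2$. Insert these bounds in (14) and project onto the path. ∎

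*Proof of Proposition 6.* Put $F_k(z)=f_k(z)-u_k\cdot z$. Completing the square gives $G_k=e^{|u_k|^2/2}\,\mathbb E^\nabla e^{F_k(Y_k)}$, which is finite by (10). Telescoping the values yields

$$L=\frac{H_0(x_\star)}{Z_\phi}\,e^BM',\qquad M'=\prod_k\frac{e^{F_k(Y_k)}}{\mathbb E^\nabla e^{F_k(Y_k)}} .$$

Both $L$ and $M'$ have mean one under $Q^\nabla$, so $L\le e^{\mathcal B}M'$.

If $\Lambda=0$, then $M'=1$ and the claim follows. Otherwise take $s=1/(3\mathcal C)\ge2p+2$. Jensen's inequality in the denominators, together with (10), gives

$$\mathbb E_{Q^\nabla}(M')^s\le\exp\bigl\{3s^2n(\Lambda/n)^2(1+2D/n)\bigr\}=e^{1/3}.$$

By (15), $\|(M'-1)_+\|_{2p+2}\le3(2p+2)e^{1/12}\,\mathcal C\le14p\,\mathcal C$. Finally,

$$(L-1)_+\le e^{\mathcal B}-1+e^{\mathcal B}(M'-1)_+ .\qquad∎$$

## E Lower Bounds

### E.1 Selection samplers

*Proof of Theorem 1.* Put $u=\theta/\sqrt n$ and $a^2=|u|^2=2D/n$. Consider the event

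$$\{\theta\cdot X_n\ge2D\}=\Bigl\{\sum_ku\cdot Y_k\ge na^2\Bigr\}.$$

It has target probability $1/2$. A selection sampler can produce it only if some candidate $y$ satisfies $u\cdot y\ge a^2$. By a union bound, this has probability at most $N(1-\Phi(a))\le\frac12Ne^{-a^2/2}$. ∎

### E.2 Adaptive linear measurements

**Lemma 12.** *Let $\theta$ be uniform on the sphere of radius $\alpha$ in $\mathbb R^d$. Suppose an algorithm accesses $\theta$ only through at most $N$ adaptive measurements $\theta\cdot x$, where $1\le N\le d-4$. There is a Markov kernel $\mathsf K$, not depending on $\alpha$, such that its output law is within TV distance $2(N+3)/(d-N-3)$ of $\mathcal N(0,\alpha^2I_N/d)\,\mathsf K$.*

*Proof.* Fix the algorithm's random seed. By Gram–Schmidt and padding, we may assume that it makes exactly $N$ measurements in orthonormal directions.

Given the earlier answers, the unmeasured component of $\theta$ is uniform on a sphere in the remaining subspace. By induction, the answers have the law of the first $N$ coordinates of $\theta$, whatever the seed. The output is a fixed function of the seed and the answers, which defines $\mathsf K$.

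Diaconis and Freedman (1987) prove that the law of these $N$ coordinates is within $2(N+3)/(d-N-3)$ of $\mathcal N(0,\alpha^2I_N/d)$. Applying $\mathsf K$ cannot increase the distance. ∎

### E.3 The threshold for guidance

*Proof of Theorem 7(i).* Put $\alpha_0^2=2D$ and $\alpha_1^2=\alpha_0^2-2\alpha_0$. Under hypothesis $j\in\{0,1\}$, draw $\theta$ uniformly from the sphere of radius $\alpha_j$. Every value query in (2) is a linear measurement of $\theta$.

Run the sampler, then make one more measurement, $\theta\cdot X_n$. Under hypothesis $j$, its law is within $\varepsilon_D$ of $\mathcal N(\alpha_j^2,\alpha_j^2)$. The TV distance between these two normal laws tends to $2\Phi(1)-1$.

The whole procedure uses at most $N=\lfloor4\lambda D\rfloor+1$ measurements. By Lemma 12, the distance between its two output laws is at most

$$\bigl\|\mathcal N(0,I_N)-\mathcal N\bigl(0,(1-2/\alpha_0)I_N\bigr)\bigr\|_{\rm TV}+o(1).$$

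The likelihood ratio is monotone in the squared norm, so this distance is attained by thresholding that statistic. Its two means differ by $(2/\alpha_0)\sqrt{N/2}\to2\sqrt\lambda$ standard deviations. By the central limit theorem, the distance tends to $2\Phi(\sqrt\lambda)-1$.

The triangle inequality now gives

$$2\Phi(1)-1\le2\varepsilon_D+2\Phi(\sqrt\lambda)-1+o(1).\qquad∎$$

### E.4 The quadratic cost of correction

*Proof of Theorem 7(ii).* The state is $(s,x)\in\mathbb R\times\mathbb R^d$ and starts at zero. Step $0$ sets $s$ equal to the first coordinate of $Y_0$ and leaves $x=0$. Each later step leaves $s$ fixed and adds $Y_k/\sqrt{n-1}$ to $x$.

For $j\in\{0,1\}$ and $|\theta|^2=D-2j$, set $H_0=1$ and

$$\log H_k(s,x)=\sqrt{\Phi(s)}\;\theta\cdot x-\Phi(s)\frac{(k-1)D}{2(n-1)},\qquad 1\le k\le n,$$

with $\phi=H_n$.

We first check the assumptions. We have $f_0=0$. Every later $f_k$ is affine, with $|u_k|^2\le D/(n-1)\le2D/n$. Hence Assumption A holds with $\Lambda=0$. The local Bellman error is zero at step $0$ and equals $-j\Phi(s)/(n-1)$ afterward. Thus $B=-j\Phi(s)$ and $\mathcal B\le1$.

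Since $\mathbb E_P[\phi\mid s]=e^{-j\Phi(s)}$, the variable $\Phi(s)$ has target density proportional to $e^{-jv}$ on $[0,1]$. Consequently,

$$\Pi(s\le0)=\begin{cases}1/2,&j=0,\\ (1+e^{-1/2})^{-1}>0.622,&j=1.\end{cases}$$

Under hypothesis $j$, draw $\theta$ uniformly from its sphere. Each value query can be answered from one linear measurement, without knowing $j$. Take $N=\lfloor10^{-4}D^2\rfloor$. Each of the two approximation errors in Lemma 12 is then below $0.001$.

The two Gaussian laws in that lemma have variance ratio $1-2/D$. Their KL divergence is

$$\frac N2\Bigl(-\frac2D-\log\Bigl(1-\frac2D\Bigr)\Bigr)\le\frac{2N}{D^2}.$$

By Pinsker's inequality, their TV distance is at most $\sqrt N/D\le0.01$.

The algorithm's probability of returning $s\le0$ therefore differs by at most $0.012$ between the hypotheses. If its error is at most $\varepsilon$ on every instance, then $0.122\le2\varepsilon+0.012$. Hence $\varepsilon>1/20$. ∎
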